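# The Price of Escaping the Law of Data Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** According to the law of data reconstruction of Iurada, Bombari, Tommasi and Mondelli, a random features model with $p\gg dn$ parameters reveals its $n$ training inputs in dimension $d$. The law concerns the interpolator of minimum norm. We determine how far it extends to the other interpolators. We prove an inequality, valid for all parameter vectors at once, that bounds the norm from below in terms of the labels that are fitted and the accuracy with which one fixed attack recovers each sample. We then construct exact interpolators that attain the bound against all attacks, by averaging samples in groups. This yields a critical norm. Below it, every interpolator leaks a constant fraction of the samples with constant correlation. Above it, some interpolator does not, however wide the model is. For ReLU features, spherical data with noisy linear labels, and $1\ll n\ll d$, the critical norm is $\sqrt{(2\pi-2)/(\pi+1)}\approx1.017$ times the minimum. For activations without a quadratic Hermite component and $d\le n=O(d)$, it is infinite.

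## 1 Introduction

> *How much norm must a model spend to fit its training data without revealing it?*

Iurada et al. [1] proposed a *law of data reconstruction*: $n$ samples in dimension $d$ can be recovered from a trained model once it has $p\gg dn$ parameters. For random features (RF) regression at this width, they prove that any $n$ points whose features span the training features must lie close to training samples. They also recover datasets numerically from the minimum-norm interpolator $\theta^*$, which belongs to that span.

The interpolators form an affine space of dimension $p-n$, and $\theta^*$ is the only one in the span. It is therefore unclear whether the law describes wide models or only one way of training them. By comparison, the law of robustness [2] has the same scaling $dn$ and holds for every training algorithm. An algorithm-independent law of reconstruction needs some constraint, since a learner can bury $\theta^*$ under a huge random vector from the null space of the features. The natural constraint is on the norm.

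We find the exact answer. Let $\mu_l$ be the Hermite coefficients of the activation. Those of order at least three are known to act on the kernel matrix as a ridge of size $\sum_{l\ge3}\mu_l^2$, which makes interpolation cheaper. We show that this saving comes from exposing the samples:

> *a model that holds the attacker to correlation $\rho$ keeps at most $\sum_{l\ge3}\mu_l^2\rho^{2l-2}$ of that ridge.*

The contributions are as follows.

- Theorem 1 is the lower bound. For $p\gg dn$, a single attack returns a polynomial-size list of candidates, and every parameter vector pays in norm for each sample that the list misses. Nothing is assumed about the training algorithm or the labels.
- Theorem 2 is the matching construction, for $\rho=1/\sqrt s$ and every integer $s$. It gives an exact interpolator that resists every attack, even one with unlimited computation and $e^{o(n)}$ guesses.
- Corollary 4 computes the critical norm. For ReLU and $n\ll d$, an increase of $1.7\%$ over $\|\theta^*\|_2$ defeats the law, while an increase of $1.6\%$ cannot stop the leakage. Under the activation assumption of [1] and with $n\ge d$, no constant factor suffices.

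The width condition in Theorem 1 is optimal: for $n\ll p\ll dn$, hiding the data is asymptotically free (Proposition 3).

## 2 Related work

**Data reconstruction.** Haim et al. [3] recover training samples from the stationarity equations of margin maximization. Whether these equations identify the data is studied in [4, 5]. In particular, Refael et al. [5] produce alternative solutions by merging and splitting samples. For the square loss, Loo et al. [6] treat infinite width, and Tansley et al. [7] prove recovery from $\theta^*$ at a finite width larger than that of [1]. The papers [1, 7] are the closest to Theorem 1. All these guarantees use the optimality equations of the trained weights, which a general interpolator does not satisfy. Third-order Hermite information was used to invert gradients in [8].

**Memorization and defenses.** Brown et al. [9] give tasks on which every accurate learner stores much information about its samples. Levi and Dagan [10] obtain learner-independent reconstruction from membership inference, on hard distributions of polynomial support. On the side of defenses, differential privacy prevents reconstruction by an informed attacker when the privacy budget is $o(d)$ [11], and Cairney-Leeming et al. [12] show that this order is tight using output perturbation in linear regression. Here the defender must interpolate exactly, and we optimize over all defenses, including the leading constant. Averaging samples is an old device, known as microaggregation [13] or mixup [14]. It underlies InstaHide [15], which was broken in [16]. Theorem 2 gives a setting in which it is provably optimal.

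**Random features and proof techniques.** The model is due to Rahimi and Recht [17]. For the ridge induced by the high-degree part of a kernel, see [18, 19]. Measuring success with a list follows list-decodable learning [20]. Our lower bound borrows the potential argument for the perceptron [21] and orthogonal matching pursuit [22]. The construction uses the Gaussian change of measure familiar from differential privacy [11].

## 3 Problem setup

**Notation.** Asymptotics refer to $d\to\infty$, and "with high probability" (w.h.p.) means with probability $1-o(1)$. For vectors and matrices, $\|\cdot\|$ is the Euclidean and the operator norm. The symbol $A^{\circ2}$ denotes the entrywise square.

The inputs are the rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$, and the labels form $Y\in\mathbb R^n$. The RF model is $f(x,\theta)=\phi(Vx)^\top\theta$, where $V\in\mathbb R^{p\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of $(X,Y)$. The matrix $\Phi\in\mathbb R^{n\times p}$ has rows $\phi(Vx_i)$. An *interpolator* is any $\theta$ with $\Phi\theta=Y$, and $\theta^*=\Phi^+Y$.

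**Assumption 1 (Data).** The $x_i$ are i.i.d., with $\|x_i\|=\sqrt d$ and sub-Gaussian norm $O(1)$.

**Assumption 2 (Activation).** The function $\phi$ is $L$-Lipschitz and not affine.

Write $\phi=\sum_{l\ge0}\mu_lh_l$ in the orthonormal Hermite basis. A Lipschitz polynomial is affine, so $\mu_l\ne0$ for some $l\ge3$. The assumption covers the activations of [1], which have $\mu_0=\mu_2=0$, and also ReLU.

**Assumption 3 (Scaling).** We have $n\to\infty$, $n=O(d)$ and $p=\omega(nd)$.

The width condition is that of [1] without its logarithmic factors.

An *attack* is a possibly randomized map from $(V,\theta)$ to a finite list $\hat{\mathcal X}\subset\sqrt d\,\mathbb S^{d-1}$. It may know $n$, $\phi$ and the constants in the assumptions, but it sees no samples or labels. Its accuracy on sample $i$ is

$$\rho_i=\max\Big\{0,\ \max_{\hat x\in\hat{\mathcal X}}\frac{x_i^\top\hat x}{d}\Big\}.$$

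Recovery up to distance $o(\sqrt d)$, as in [1], means $\rho_i=1-o(1)$. A list of $e^{o(d)}$ blind guesses achieves only $\rho_i=o(1)$.

The results are stated in terms of

$$K=\mu_0^2\mathbf 1\mathbf 1^\top+\mu_1^2\frac{XX^\top}{d}+\mu_2^2\Big(\frac{XX^\top}{d}\Big)^{\circ2},\qquad \mathcal E(t)=Y^\top(K+tI)^{-1}Y,\qquad \lambda(\rho)=\sum_{l\ge3}\mu_l^2\rho^{2l-2}.$$

A standard computation, recalled in Appendix A, gives w.h.p.

$$p\|\theta^*\|^2=(1+o(1))\,\mathcal E(\lambda(1)).\tag{1}$$

## 4 Main results

The first result applies to all parameter vectors simultaneously.

**Theorem 1.** *Let Assumptions 1–3 hold and fix $\varepsilon\in(0,1)$. There are a constant $C$ and an attack with list size at most $n^C$ such that, w.h.p., every $\theta\in\mathbb R^p$ satisfies*

$$(1+\varepsilon)\,p\|\theta\|^2\ \ge\ (\Phi\theta)^\top\Big(K+\operatorname{diag}\big(\lambda(\rho_1),\dots,\lambda(\rho_n)\big)+\varepsilon I\Big)^{-1}\Phi\theta.\tag{2}$$

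*Moreover, the attack marks a sublist of at most $Cn$ points, and (2) remains true if $\rho_i$ is replaced by $0$ whenever the accuracy of the sublist on $x_i$ is below $1/C$.*

Thus each sample contributes its own ridge, whose size is set by how well that sample is recovered. Suppose $\Phi\theta=Y$, fix $\rho\in(0,1]$, and put $a=(K+\lambda(\rho)I)^{-1}Y$. Since $Y^\top A^{-1}Y\ge2a^\top Y-a^\top Aa$ for $A\succ0$, (2) gives

$$(1+\varepsilon)\,p\|\theta\|^2\ \ge\ \mathcal E(\lambda(\rho))+\sum_{i=1}^na_i^2\big(\lambda(\rho)-\lambda(\rho_i)-\varepsilon\big).\tag{3}$$

Keeping all $\rho_i$ below $\rho$ therefore costs essentially $\mathcal E(\lambda(\rho))$. For $\rho=1$, (3) is a list version of the original law. Any interpolator of nearly minimal norm has $\rho_i$ close to $1$ for almost all samples, weighted by $a_i^2$. The proof is in Appendix B.

*Proof sketch.* The attack searches for a typical-looking dataset that violates (2) with respect to the current list. It adds the points of this dataset and their sparse combinations to the list, and repeats. When it stops, the true dataset cannot be a violation.

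It remains to bound the number of rounds. Each violation provides a vector in feature space that is well aligned with $\theta$. A perceptron argument applies if each new vector is less aligned with the sum of the earlier ones. To show this, let $u_i=x_i/\sqrt d$ be the new points and let $m_i$ be the part of $u_i$ that the list explains. Against the earlier vectors, the degree-$l$ feature $u_i^{\otimes l}$ can be replaced by $u_i\otimes m_i^{\otimes(l-1)}$ when $l\ge3$. The surviving factor $u_i$ keeps these tensors nearly orthogonal, and the other factors give them squared norm $\|m_i\|^{2l-2}$. ∎

The construction needs a mild condition on the labels, which may otherwise depend on $X$ in any way.

**Assumption 4 (Labels).** W.h.p., $\|Y\|^2\le C_Yn$. Given $X$, the vector $Y$ has a density bounded by $e^{o(n^2)}$, uniformly in $X$.

The density bound holds under Gaussian label noise. Arbitrary labels, such as binary ones, satisfy it after a Gaussian perturbation of standard deviation $e^{-\sqrt n}$.

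**Theorem 2.** *Let the $x_i$ be i.i.d. uniform on $\sqrt d\,\mathbb S^{d-1}$ and let Assumptions 2–4 hold. Fix an integer $s\ge1$ and $\varepsilon\in(0,1)$. There is a randomized learning rule whose output satisfies, w.h.p.,*

$$\Phi\theta=Y,\qquad p\|\theta\|^2\le\mathcal E\big(\lambda(s^{-1/2})\big)+\varepsilon n.$$

*For every attack with list size $e^{o(n)}$, w.h.p. at most $\varepsilon n$ samples have $\rho_i>s^{-1/2}+\varepsilon$.*

The attacker may know the rule and receives $\theta$ with infinite precision. There is no upper bound on $p$. The proof is in Appendix C.

*Proof sketch.* We sort the samples by their ridge coefficients and cut them into blocks of size $s$. In degrees at most two, we use the true features. In higher degrees, we use the suitably damped feature of the block average. This retains a ridge of $s\sum_{l\ge3}\mu_l^2s^{-l}=\lambda(s^{-1/2})$.

The model then depends essentially on the block averages and a weighted covariance matrix. Both are unchanged by rotations that mix samples with equal coefficients and fix the block averages. These rotations hide the rest of each sample. Small Gaussian perturbations extend the argument to nearly equal coefficients. For fixed coefficients, an attack succeeds with probability $e^{-cn^2}$, which is small enough to let us choose them afterwards so as to interpolate exactly. ∎

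**Remark 1 (Scope).** The attack of Theorem 1 is an exhaustive search, and we make no claim of efficiency. Theorem 2 protects all but a small fraction of the samples from an attacker who knows none of them. It does not give differential privacy.

Finally, Theorem 1 fails at every smaller order of width above the interpolation threshold. The proof, in Appendix D, is a noise-addition argument in the spirit of [11, 12].

**Proposition 3.** *Let Assumptions 1, 2 and 4 hold, with $n\to\infty$, $n=O(d)$, $p=\omega(n)$ and $p=o(nd)$. For every $\varepsilon>0$, some randomized rule outputs w.h.p. an interpolator with $p\|\theta\|^2\le p\|\theta^*\|^2+\varepsilon n$. For every attack with list size $e^{o(n)}$, w.h.p. at most $\varepsilon n$ samples have $\rho_i>\varepsilon$.*

## 5 The critical norm

We evaluate the bounds in the synthetic model of [1, Section 5.1]. The inputs are uniform on the sphere, and the labels come from a Gaussian linear teacher with noise. That is, given $X$,

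$$Y\sim\mathcal N\big(0,\ \alpha^2XX^\top/d+\sigma^2I\big),\qquad\alpha\ge0,\quad\sigma>0.$$

Let $n/d\to\gamma\in[0,\infty)$. Let $\mathrm{MP}_\gamma$ be the Marchenko–Pastur law with mean one and ratio $\gamma$, where $\mathrm{MP}_0$ is the point mass at $1$. Define

$$e(t)=\int\frac{\alpha^2x+\sigma^2}{\mu_1^2x+\mu_2^2+t}\,\mathrm{MP}_\gamma(dx),\qquad R(\rho)=\frac{e(\lambda(\rho))}{e(\lambda(1))},\qquad R(0)=\lim_{\rho\downarrow0}R(\rho)\in(1,\infty].$$

**Corollary 4.** *Consider this model under Assumptions 2 and 3.*

*(a) Let $\rho\in(0,1)$ and $R<R(\rho)$. There are $c>0$ and an attack with polynomial list size such that, w.h.p., every interpolator with $\|\theta\|^2\le R\|\theta^*\|^2$ has $\rho_i>\rho$ for at least $cn$ samples. A sublist of $O(n)$ points has accuracy at least $c$ on at least $cn$ samples.*

*(b) Let $\rho=s^{-1/2}$ for an integer $s\ge1$, let $R>R(\rho)$, and let $\varepsilon>0$. Some rule outputs w.h.p. an interpolator with $\|\theta\|^2\le R\|\theta^*\|^2$ such that, for every attack with list size $e^{o(n)}$, w.h.p. at most $\varepsilon n$ samples have $\rho_i>\rho+\varepsilon$.*

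The proof is in Appendix D. Letting $s$ grow shows that $R(0)$ is the critical ratio of squared norms. Below it, every interpolator leaks. From it onwards, the accuracy of every attack can be made arbitrarily small on all but an arbitrarily small fraction of the samples.

**ReLU.** Here $\mu_1^2=\frac14$, $\mu_2^2=\frac1{4\pi}$ and $\lambda(1)=\frac{\pi-3}{4\pi}$. For $\gamma=0$,

$$R(0)=\frac{\mu_1^2+\mu_2^2+\lambda(1)}{\mu_1^2+\mu_2^2}=\frac{2\pi-2}{\pi+1}\approx1.034.$$

As $\gamma\to\infty$, the critical ratio tends to $1+\lambda(1)/\mu_2^2=\pi-2$.

**Activations with $\mu_2=0$ and $\mu_1\neq0$.** These include all activations covered by the theorems of [1]. Now $R(0)$ is finite exactly when $\int x^{-1}\mathrm{MP}_\gamma(dx)$ is, that is, when $\gamma<1$. For $\gamma\ge1$, every interpolator whose norm is within a constant factor of the minimum leaks. If $\gamma>1$ and $\mu_3\ne0$, the price $R(\rho)$ grows like $\rho^{-4}$.

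## 6 Conclusions

At width $p\gg dn$, leakage is forced on every interpolator up to an explicit critical norm, and no further. Averaging samples in groups is an optimal way to spend additional norm. The activation matters greatly: escaping the law is cheap for ReLU, and can have unbounded cost when the quadratic component is absent.

When $\rho^{-2}$ is not an integer, our results only place the price between $R(\rho)$ and $R(\lceil\rho^{-2}\rceil^{-1/2})$. The regime $n\gg d$ and the price against polynomial-time attackers also remain open.

## A Additional notation and preliminaries

Constants $C,c>0$ may depend on $\phi$, $\varepsilon$, $s$ and the constants in the assumptions. A matrix written as $o(1)$ has vanishing operator norm. We always take $d$ large enough.

Put $u_i=x_i/\sqrt d$ and $U=X/\sqrt d$. Let $g_1,\dots,g_p\sim\mathcal N(0,I_d)$ be the rows of $\sqrt d\,V$. For functions on $\mathbb R^d$, define

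$$\langle F,G\rangle=\mathbb E_{g\sim\mathcal N(0,I_d)}F(g)G(g),\qquad\langle F,G\rangle_p=\frac1p\sum_{k=1}^pF(g_k)G(g_k),$$

with norms $\|\cdot\|$ and $\|\cdot\|_p$. The second product also applies to vectors in $\mathbb R^p$, viewed as lists of values at the $g_k$. For a scalar function $\chi$ and a unit vector $u$, write $\chi[u](g)=\chi(g^\top u)$. With $w=p\theta$, we have

$$(\Phi\theta)_i=\langle w,\phi[u_i]\rangle_p,\qquad\|w\|_p^2=p\|\theta\|^2.$$

Split $\phi=q+\psi$, where $q=\sum_{l\le2}\mu_lh_l$, and set $\kappa(t)=\sum_{l\ge3}\mu_l^2t^l$. We use the identities

$$\langle h_l[u],h_{l'}[z]\rangle=\mathbf 1_{l=l'}(u^\top z)^l,\qquad\sum_ll\mu_l^2=\mathbb E\,\phi'^2\le L^2.$$

In particular, $K$ is the Gram matrix of the $q[u_i]$, and $\lambda$ is increasing and $2L^2$-Lipschitz on $[0,1]$.

We also use three standard facts [23, Theorem 2.8.1, Corollary 4.2.13, Theorem 5.2.2].

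- An average of $p$ independent centered variables with sub-exponential norm at most $b$ exceeds $Cb(\sqrt{t/p}+t/p)$ in absolute value with probability at most $2e^{-t}$ (Bernstein).
- For $\delta\le1$, the unit ball and sphere in $k$ dimensions have $\delta$-nets of size at most $(3/\delta)^k$.
- A centered $b$-Lipschitz function of a standard Gaussian vector has sub-Gaussian norm at most $Cb$.

**Lemma A.1.** *Suppose $|E_{ij}|\le|A_{ij}||D_{ij}|$, the columns of $A$ have norm at most $b_1$, and the rows of $D$ have norm at most $b_2$. Then $\|E\|\le b_1b_2$. In particular, if $Z,Z'$ have rows of norm at most one and $|E_{ij}|\le\eta(z_i^\top z_j')^2$, then $\|E\|\le\eta\|Z\|\|Z'\|$.*

*Proof.* By Cauchy–Schwarz, $|a^\top Ec|^2\le\big(\sum_{i,j}a_i^2D_{ij}^2\big)\big(\sum_{i,j}c_j^2A_{ij}^2\big)\le b_1^2b_2^2\|a\|^2\|c\|^2$. ∎

Let $\delta_d=\log d/\sqrt d$. Call an $n\times d$ matrix $U$ with unit rows *spread* if $\|U\|\le B$ and $|u_i^\top u_j|\le\delta_d$ for $i\ne j$. For a large constant $B$, the data matrix is spread w.h.p. The first condition follows from Bernstein's inequality for $\|Xv\|^2$ on a net, using $n=O(d)$. The second follows from the sub-Gaussian tail and a union bound.

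Since $|\kappa(t)|\le\lambda(1)|t|^3$, Lemma A.1 gives, uniformly over spread $U$,

$$\big(\langle\phi[u_i],\phi[u_j]\rangle\big)_{i,j}=K+\lambda(1)I+o(1).\tag{4}$$

Suppose $F_1,\dots,F_n,G_1,\dots,G_n$ are independent of $V$ and have bounded fourth moments. Then

$$\mathbb E_V\sum_{i,j}\big(\langle F_i,G_j\rangle_p-\langle F_i,G_j\rangle\big)^2\le Cn^2/p=o(1).\tag{5}$$

Hence $\Phi\Phi^\top/p=K+\lambda(1)I+o(1)$ w.h.p., which proves (1).

## B Proof of Theorem 1

For any spread $U$, let $K(U)$ be the Gram matrix of the $q[u_i]$, and define

$$W_{U,a}=\sum_ia_i\phi[u_i],\qquad\|a\|_U^2=a^\top(K(U)+I)a.$$

Call $U$ *regular* if it is spread and, for all $a\in\mathbb R^n$ and all unit vectors $z$,

$$\big|\langle W_{U,a},\phi[z]\rangle_p-\langle W_{U,a},\phi[z]\rangle\big|\le B_1\sqrt{d/p}\,\|a\|_U.\tag{6}$$

The set of regular matrices is determined by $V$, so the attacker knows it.

**Lemma B.1.** *For a large constant $B_1$, the data matrix is regular w.h.p.*

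*Proof.* Condition on a spread $U$. The function $W_{U,a}$ is $LB\|a\|$-Lipschitz, and its mean $\mu_0\mathbf 1^\top a$ is at most $\|a\|_U$ in absolute value. So its sub-Gaussian norm is at most $C\|a\|_U$. The sub-Gaussian norms of $\phi[z]$ and $\phi[z]-\phi[z']$ are at most $C$ and $C\|z-z'\|$.

Let $D(a,z)$ be the difference inside the absolute value in (6). Take a $1/2$-net $\mathcal A$ of the unit ball of $\|\cdot\|_U$, and $2^{-j}$-nets $\mathcal N_j$ of the sphere for $j\ge0$. Apply Bernstein's inequality at level $j$ with $t=C'(j+1)d$. There are at most $6^n(3\cdot2^j)^{2d}$ triples $(a,z,z')$ at that level, and $p\ge d$. For large $C'$, with probability $1-O(e^{-d})$, all $a\in\mathcal A$ therefore satisfy $|D(a,z)|\le C\sqrt{d/p}$ on $\mathcal N_0$, and

$$|D(a,z)-D(a,z')|\le C(j+1)2^{-j}\sqrt{d/p}$$

whenever $z\in\mathcal N_j$, $z'\in\mathcal N_{j-1}$ and $\|z-z'\|\le3\cdot2^{-j}$.

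Summing along successive approximations of $z$, and using continuity, gives $|D(a,z)|\le C\sqrt{d/p}$ on the whole sphere. Since $D$ is linear in $a$, passing from $\mathcal A$ to the ball costs a factor of two. ∎

Fix $\eta\in(0,1)$. For a unit vector $u$ and a matrix $Z$ with unit rows $z_j$, define $m(u,Z)$ by orthogonal matching pursuit. Start with $m=0$. While some row satisfies $|z_j^\top(u-m)|>\eta$, select the first such row, and replace $m$ by the projection of $u$ onto the span of all selected rows.

The residual $u-m$ has norm at most one and is orthogonal to the current span. So each selected row is at distance more than $\eta$ from that span, and each step increases $\|m\|^2$ by more than $\eta^2$. The procedure stops after at most $N=\lfloor\eta^{-2}\rfloor$ steps, with

$$|z_j^\top(u-m(u,Z))|\le\eta\quad\text{for all }j.\tag{7}$$

**Lemma B.2.** *Let $U$ be spread and $\|Z\|\le B'$. The matrix $M$ with rows $m(u_i,Z)$ has operator norm bounded in terms of $B$, $B'$ and $\eta$ only.*

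*Proof.* Define three matrices at step $k$. Row $i$ of $M_k$ is the iterate for $u_i$. Row $i$ of $Z_k$ is the vector selected for $u_i$, and row $i$ of $E_k$ is its Gram–Schmidt orthonormalization against the earlier selections. Once the procedure for $u_i$ has stopped, its iterate stays fixed and its other rows are zero.

A given $z_j$ is selected at step $k$ by at most $\|U-M_{k-1}\|^2/\eta^2$ indices. Hence

$$\|Z_k\|\le B'(B+\|M_{k-1}\|)/\eta.$$

Multiplying rows by scalars in $[-1,1]$ does not increase the operator norm. The Gram–Schmidt coefficients lie in $[-1,1]$, and the denominators exceed $\eta$. Therefore

$$\|E_k\|\le\frac1\eta\Big(\|Z_k\|+\sum_{k'<k}\|E_{k'}\|\Big),\qquad\|M_k\|\le\sum_{k'\le k}\|E_{k'}\|.$$

Induction over $k\le N$, starting from $M_0=0$, proves the claim. ∎

**Lemma B.3.** *In the setting of Lemma B.2, let $m_i=m(u_i,Z)$. There is $C_1=C_1(\phi,B,B',\eta)$ such that all $F=\sum_ia_i\psi[u_i]$ and $S=\sum_jc_j\psi[z_j]$ satisfy*

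$$\langle F,S\rangle\le\Big(\sum_ia_i^2\big(\lambda(\|m_i\|)+C_1\delta_d\big)\Big)^{1/2}\|S\|+2L^2\eta BB'\|a\|\|c\|.$$

*Proof.* In the Hilbert space $\bigoplus_{l\ge3}(\mathbb R^d)^{\otimes l}$, set

$$\mathbf S=\Big(\mu_l\sum_jc_jz_j^{\otimes l}\Big)_l,\qquad\mathbf F=\Big(\mu_l\sum_ia_i\,u_i\otimes m_i^{\otimes(l-1)}\Big)_l.$$

Then $\|\mathbf S\|=\|S\|$. Write $\alpha_{ij}=u_i^\top z_j$ and $\beta_{ij}=m_i^\top z_j$. We have $\langle F,S\rangle-\langle\mathbf F,\mathbf S\rangle=a^\top Ec$, where

$$E_{ij}=\sum_{l\ge3}\mu_l^2\alpha_{ij}\big(\alpha_{ij}^{l-1}-\beta_{ij}^{l-1}\big).$$

By (7), and since $l\ge3$,

$$|\alpha_{ij}^{l-1}-\beta_{ij}^{l-1}|\le(l-1)\eta\max(|\alpha_{ij}|,|\beta_{ij}|)^{l-2}\le l\eta\,(|\alpha_{ij}|+|\beta_{ij}|).$$

Thus $|E_{ij}|\le L^2\eta|\alpha_{ij}|(|\alpha_{ij}|+|\beta_{ij}|)$. The columns of $(\alpha_{ij})$ have norm at most $B$, and the rows of $(|\alpha_{ij}|+|\beta_{ij}|)$ have norm at most $2B'$. Lemma A.1 gives $\|E\|\le2L^2\eta BB'$.

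Next,

$$\|\mathbf F\|^2=\sum_{i,i'}a_ia_{i'}\,(u_i^\top u_{i'})\sum_{l\ge3}\mu_l^2(m_i^\top m_{i'})^{l-1}.$$

The diagonal coefficients of this quadratic form are $\lambda(\|m_i\|)$. The others are at most $\delta_d\lambda(1)(m_i^\top m_{i'})^2$ in absolute value. By Lemmas A.1 and B.2, they contribute at most $C_1\delta_d\|a\|^2$. We conclude with $\langle\mathbf F,\mathbf S\rangle\le\|\mathbf F\|\|\mathbf S\|$. ∎

**Proof of Theorem 1.** The case $\theta=0$ is trivial, and (2) is homogeneous, so the attack rescales to $\|w\|_p=1$. Set

$$H=2+\frac{4\lambda(1)}\varepsilon,\qquad T=\Big\lceil\frac{36H}{\varepsilon^2}\Big\rceil,\qquad\eta=\min\Big\{\frac12,\frac{\varepsilon}{4L^2B^2T}\Big\}.$$

*The search.* Start with an empty matrix $Z$. In round $t$, look for a regular matrix $U^t$ and a vector $a^t$ such that $W_t=W_{U^t,a^t}$ satisfies

$$(a^t)^\top K(U^t)a^t+\sum_i(a_i^t)^2\Big(\lambda\big(\|m(u_i^t,Z)\|\big)+\frac\varepsilon2\Big)=1,\qquad\langle w,W_t\rangle_p>1+\frac\varepsilon3.\tag{8}$$

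If such a pair exists, choose any one and append the rows of $U^t$ to $Z$. Otherwise, stop.

*Fewer than $T$ rounds succeed.* Suppose that $T$ rounds succeed, and let $S_t=W_1+\dots+W_t$. By (8), $\|a^t\|^2\le\|a^t\|_{U^t}^2\le2/\varepsilon$. Expanding $W_{t'}$ and applying (6) to $U^t$ gives

$$|\langle W_t,W_{t'}\rangle_p-\langle W_t,W_{t'}\rangle|\le B_1\sqrt{d/p}\,\|a^t\|_{U^t}\sum_j|a_j^{t'}|\le\frac{2B_1}\varepsilon\sqrt{\frac{nd}p}=o(1).$$

This is where $p\gg dn$ is needed. Since $\|S_T\|_p\ge\langle w,S_T\rangle_p$, it follows that

$$\|S_T\|\ge(1+\varepsilon/3)T-o(1).\tag{9}$$

In round $t$, we have $\|Z\|\le B\sqrt T$ and $S_{t-1}=\sum_jc_j\phi[z_j]$ with $\|c\|^2\le2T/\varepsilon$. Split $W_t$ and $S_{t-1}$ into their orthogonal components of degree at most two and at least three. Bound the inner product of the first components by Cauchy–Schwarz, and that of the second by Lemma B.3. For large $d$, we have $C_1\delta_d\le\varepsilon/2$. A further application of Cauchy–Schwarz and the normalization in (8) then give

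$$\langle W_t,S_{t-1}\rangle\le\|S_{t-1}\|+4L^2B^2T\eta/\varepsilon\le\|S_{t-1}\|+1.$$

By (4) and (8), $\|W_t\|^2\le1+4\lambda(1)/\varepsilon$. Thus $\|S_t\|^2\le(\|S_{t-1}\|+1)^2+H$, and induction gives $\|S_t\|\le t+\sqrt{Ht}$. In particular $\|S_T\|\le(1+\varepsilon/6)T$, which contradicts (9).

*The list.* The final $Z$ has at most $Tn$ rows. The marked sublist consists of these rows and their negatives. The full list also contains a $\delta$-net of the unit sphere in each span of at most $N$ rows, where $\delta=\min\{1,\varepsilon/(4L^2)\}$. All points are multiplied by $\sqrt d$. The size of the list is at most $2Tn+(Tn+1)^N(3/\delta)^N\le n^C$.

*The inequality.* Suppose the true $U$ is regular. This event has high probability and does not involve $\theta$. Put $m_i=m(u_i,Z)$ and

$$A=K+\operatorname{diag}(\lambda(\|m_i\|))+\tfrac\varepsilon2I.$$

The search has stopped, so $a^\top\Phi\theta\le(1+\varepsilon/3)\sqrt{a^\top Aa}$ for every $a$. Hence $(\Phi\theta)^\top A^{-1}\Phi\theta\le(1+\varepsilon/3)^2\le1+\varepsilon$.

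The vector $m_i$ is the projection of $u_i$ onto a span of at most $N$ rows. So $\rho_i\ge\|m_i\|-\delta$, and $\lambda(\|m_i\|)\le\lambda(\rho_i)+\varepsilon/2$. This proves (2). If the sublist has accuracy at most $\eta$ on $x_i$, then $m_i=0$, which proves the last assertion. ∎

## C Proof of Theorem 2

We begin with three tools. The second is the classical comparison between Haar and Gaussian matrices [24].

**Lemma C.1.** *Let $\mathbb P,\mathbb P'$ be two laws of a pair $(\Xi,Z)$ with the same law of $\Xi$. Given $\Xi$, suppose that $Z$ is Gaussian under both, with the same covariance. Suppose that the means are at Mahalanobis distance at most $\Delta$ on an event $\Omega$ determined by $\Xi$. Then $\mathbb P(E\cap\Omega)\le e^{\Delta^2/2}\,\mathbb P'(E\cap\Omega)^{1/2}$ for every event $E$.*

*Proof.* On $\Omega$, the conditional second moment of the likelihood ratio under $\mathbb P'$ is at most $e^{\Delta^2}$. Apply Cauchy–Schwarz. ∎

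**Lemma C.2.** *If $O$ is Haar distributed on $O(k)$, then $\mathbb E\exp\operatorname{tr}(ON)\le\exp\big(3\|N\|_F^2/(2k)\big)$ for every $k\times k$ matrix $N$.*

*Proof.* Write a standard Gaussian matrix as $\Gamma=O|\Gamma|$. The factors are independent, $O$ is Haar, and $\mathbb E|\Gamma|=c_kI$. We have $\mathbb E\operatorname{tr}|\Gamma|^2=k^2$ and $\mathbb E\operatorname{tr}|\Gamma|^4=k^2(2k+1)$, so Hölder's inequality gives $c_k\ge\sqrt{k/3}$. Since $O=\mathbb E[\Gamma\mid O]/c_k$, Jensen's inequality bounds the expectation by $\exp(\|N\|_F^2/(2c_k^2))$. ∎

**Lemma C.3.** *Suppose that, given $\Xi$, the vector $Y$ has density at most $e^{o(n^2)}$. Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ be functions of $\Xi$. For $\|a\|\le C\sqrt n$, let $E_a$ be a jointly measurable family of events determined by $\Xi$. Then*

$$\mathbb P\big(\|A\|\le Cn,\text{ and }Y=Aa+b\text{ for some }a\text{ such that }E_a\text{ occurs}\big)\le e^{o(n^2)}\sup_a\mathbb P(E_a).$$

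*Proof.* Given $\Xi$, the set of such $Y$ has volume at most $(Cn)^n\int\mathbf 1_{E_a}\,da$. Multiply by the density bound, take expectations, and use Fubini's theorem. The ball of radius $C\sqrt n$ has volume $e^{O(n)}$. ∎

### The construction

For $s=1$, take $\theta^*$ and use (1). Let $s\ge2$, and put $\lambda_s=\lambda(s^{-1/2})=s\kappa(1/s)$. We choose constants $M\ge1$, then $\tau\in(0,1)$, then $\beta\in(0,\tau]$. Below, $C$ and $c$ do not depend on $\tau$ or $\beta$, while the $o(\cdot)$ terms may. Define

$$\sigma_0^2=1+\frac{2\beta}{\sqrt s}+\beta^2+\tau^2,\qquad\kappa_0=\kappa\Big(\frac1{s\sigma_0}\Big),\qquad\nu=\kappa\Big(\frac{1+\beta\sqrt s}{s\sigma_0}\Big)-\kappa_0,\qquad\tilde\lambda=s\kappa_0+\nu.$$

Then $\nu>0$, and $\tilde\lambda\to\lambda_s$ as $\tau\to0$, uniformly in $\beta\le\tau$. We take $\tau$ small enough that $\tilde\lambda\ge\lambda_s/2$.

*Blocks.* Let $a^0=(K+\tilde\lambda I)^{-1}Y$, so that $\|a^0\|^2\le4C_Yn/\lambda_s^2$ w.h.p. Choose $M$ so that this bound leaves at most $\varepsilon n/4$ indices with $|a_i^0|>M$. Sort the other indices by $a_i^0$, and cut them into consecutive blocks of size $s$, leaving fewer than $s$ over. Let $\mathcal B$ be this family of blocks. Call an index *mixed* if it lies in a block. At most $\varepsilon n/2$ indices are unmixed.

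Let $\Pi$ be the orthogonal projector on $\mathbb R^n$ that averages within each block and fixes the unmixed coordinates. The ranges of $a^0$ over the blocks sum to at most $2M$, so

$$\|(I-\Pi)a^0\|^2\le4sM^2.\tag{10}$$

*Noise.* Let $\mathcal S$ be the row space of $U$, which almost surely has dimension $d_0=\min(n,d)$. Let $\mathcal P$ be the space of polynomials of degree at most two in the projection $P_{\mathcal S}g$, with inner product $\langle\cdot,\cdot\rangle$. Given $U$, and independently of everything else, draw $\xi_1,\dots,\xi_n$ i.i.d. from $\mathcal N(0,P_{\mathcal S}/d_0)$. Also draw a centered Gaussian $\zeta\in\mathcal P$ with covariance $(\tau^2/n)I$.

*Features.* Let $\psi_s=\sum_{l\ge3}\mu_ls^{-l/2}h_l$. Equivalently, $\psi_s(t)=\mathbb E\,\psi\big(t/\sqrt s+\sqrt{1-1/s}\,G\big)$ with $G\sim\mathcal N(0,1)$. By Jensen's inequality, $\psi_s$ has a finite fourth moment. For mixed $i$, set

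$$\tilde z_i=\sqrt s\,(\Pi U)_i+\beta u_i+\tau\xi_i,\qquad z_i=\frac{\tilde z_i}{\|\tilde z_i\|},\qquad\chi_i=q[u_i]+\psi_s[z_i].$$

For unmixed $i$, set $z_i=u_i$ and $\chi_i=q[u_i]+\frac{\tilde\lambda}{\lambda(1)}\psi[u_i]$.

*Output.* Let $A_{ij}=\langle\phi[u_i],\chi_j\rangle_p$ and $b_i=\langle\phi[u_i],\zeta\rangle_p$. If $A$ is singular, output $\theta^*$. Otherwise, set

$$a=A^{-1}(Y-b),\qquad w=\sum_ia_i\chi_i+\zeta,\qquad\theta_k=w(g_k)/p.\tag{11}$$

In that case $\Phi\theta=Aa+b=Y$.

Call a pair $(\mathcal B,a)$ *admissible* if $\|a\|\le3\sqrt{C_Yn}/\lambda_s$ and there is a vector $\bar a$ such that:

- $\bar a$ agrees with $a$ on unmixed indices;
- $\bar a$ is constant on each block, with value in $\beta\mathbb Z\cap[-M,M]$;
- $\|a-\bar a\|\le2\beta\sqrt n$.

**Lemma C.4.** *For $\tau$ small enough and every fixed $\beta\in(0,\tau]$, the following hold w.h.p. The matrix $A$ is invertible, $\|A\|\le Cn$, the pair $(\mathcal B,a)$ is admissible, and $\|w\|_p^2\le\mathcal E(\lambda_s)+\varepsilon n$.*

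*Proof.* We have $d_0\ge cn$. By standard Gaussian bounds, w.h.p. the matrix with rows $\xi_i$ has norm $O(1)$, and all quantities $\xi_i^\top u_j$ and $\xi_i^\top\xi_j-\mathbf 1_{i=j}$ are uniformly $o(1)$. Since $U$ is spread, $\|\tilde z_i\|=\sigma_0+o(1)$, and the matrix with rows $z_i$ has norm $O(1)$. For $i,j$ in the same block,

$$u_i^\top z_j=\frac{s^{-1/2}+\beta\mathbf 1_{i=j}}{\sigma_0}+o(1).$$

For distinct $i,j$ that do not share a block, both $u_i^\top z_j$ and $z_i^\top z_j$ are uniformly $o(1)$.

Now $\langle\phi[u],\psi_s[z]\rangle=\kappa(u^\top z/\sqrt s)$. So the high-degree part of $\langle\phi[u_i],\chi_j\rangle$ equals $\kappa_0\mathbf 1\mathbf 1^\top+\nu I+o(1)$ on each block, and $\tilde\lambda$ on each unmixed diagonal entry. Its remaining entries are at most $o(1)(u_i^\top z_j)^2$ in absolute value. Lemma A.1 and (5) yield

$$A=K+\tilde\lambda\Pi+\nu(I-\Pi)+o(1).\tag{12}$$

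Hence $\|A^{-1}\|\le2/\nu$ and $\|A\|\le Cn$.

The same argument applies to the Gram matrix of the $\chi_i$. On a block, its high-degree part is positive semidefinite with trace $s\kappa(1/s)=\lambda_s$. Thus

$$\big(\langle\chi_i,\chi_j\rangle_p\big)_{i,j}\preceq K+(\hat\lambda+o(1))I,\qquad\hat\lambda=\max\{\lambda_s,\tilde\lambda^2/\lambda(1)\}.\tag{13}$$

Since $\lambda_s\le\lambda(1)$, we have $\hat\lambda\to\lambda_s$ as $\tau\to0$.

Next, $\dim\mathcal P=\binom{d_0+2}2\le n^2$, so $\|\zeta\|^2\le2\tau^2n$ w.h.p. Gaussian hypercontractivity states that $\|Q\|_{L^4}\le3\|Q\|$ for polynomials $Q$ of degree at most two. Chebyshev's inequality then gives $\|\zeta\|_p\le2\tau\sqrt n$ w.h.p.

Given $(U,\zeta)$, the variable $b_i$ has mean $\langle q[u_i],\zeta\rangle$ and variance at most $C\|\zeta\|^2/p$. This mean has second moment $\tau^2\|q\|^2/n$. Hence $\mathbb E\|b\|^2\le C+Cn^2/p$, and $\|b\|=o(\sqrt n)$ w.h.p.

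By (10) and (12), $\|Aa^0-Y\|=o(\sqrt n)$. Therefore $\|A(a-a^0)\|$ and $\|a-a^0\|$ are both $o(\sqrt n)$. Rounding the block averages of $a^0$ towards zero, to multiples of $\beta$, proves admissibility.

By (12), we also have $\|K(a-a^0)\|=o(\sqrt n)$. Hence $a^\top Ka=(a^0)^\top Ka^0+o(n)$, and (13) gives

$$\Big\|\sum_ia_i\chi_i\Big\|_p^2\le\mathcal E(\tilde\lambda)+(\hat\lambda-\tilde\lambda)\|a^0\|^2+o(n)\le\mathcal E(\lambda_s)+C\big(|\tilde\lambda-\lambda_s|+|\hat\lambda-\lambda_s|\big)n+o(n).$$

Since $\mathcal E(\lambda_s)\le Cn$, adding $\zeta$ increases this bound by at most $C\tau n$. Taking $\tau$ small finishes the proof. ∎

### Hiding for fixed coefficients

Let $r_i$ be independent copies of $\|g\|/\sqrt d$, independent of everything else. The matrix $U'$ with rows $u_i'=r_iu_i$ has i.i.d. $\mathcal N(0,1/d)$ entries. Let $\Omega$ be the event that $U$ is spread and $\max_i|r_i-1|\le d^{-1/4}$. It has probability $1-o(1)$.

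Fix an attack with list size $e^{o(n)}$. For a *deterministic* admissible pair $(\mathcal B,a)$, form the features using $\mathcal B$, and run the attack on the model $\sum_ia_i\chi_i+\zeta$. Let $E_{\mathcal B,a}$ be the event that at least $\varepsilon n/2$ mixed indices have $\rho_i>s^{-1/2}+\varepsilon$. This event does not involve $Y$.

**Lemma C.5.** *If $\beta$ is small enough given $\tau$, there is $c_*>0$ such that $\mathbb P(E_{\mathcal B,a}\cap\Omega)\le e^{-c_*n^2}$ for all admissible pairs.*

*Proof.* The model is a fixed function of $V$, the unmixed $u_i$, the mixed $\tilde z_i$, and the polynomial $Q=\sum_ia_iq[u_i]+\zeta$. Let $\mathbb P'$ be the law under which the last two inputs are replaced by

$$\tilde z_i'=\sqrt s\,(\Pi U')_i+\tau\xi_i,\qquad Q'=\mu_0\sum_ia_i+\sum_i\bar a_i\big(\mu_1r_ih_1[u_i]+\mu_2r_i^2h_2[u_i]\big)+\zeta.$$

*Step 1: comparing the two laws.* Given $U'$, both collections are Gaussian with the same covariance. On $\Omega$, the means of $\tilde z_i$ and $\tilde z_i'$ differ by a vector in $\mathcal S$ of norm at most $\beta+\sqrt s\,d^{-1/4}\le2\beta$.

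For $k=1,2$, the vector $(a_i-\bar a_ir_i^k)_i$ has norm at most $3\beta\sqrt n$. Both $UU^\top$ and $(UU^\top)^{\circ2}$ have norm at most $B^2$, the latter by Lemma A.1. So the means of $Q$ and $Q'$ differ by an element of $\mathcal P$ of squared norm at most $C\beta^2n$. The squared Mahalanobis distance is therefore at most

$$\Delta^2=\frac{d_0}{\tau^2}\cdot4\beta^2n+\frac n{\tau^2}\cdot C\beta^2n\le\frac{C\beta^2n^2}{\tau^2}.\tag{14}$$

*Step 2: symmetry under $\mathbb P'$.* We have

$$r_ih_1[u_i](g)=g^\top u_i',\qquad r_i^2h_2[u_i](g)=\frac{(g^\top u_i')^2-\|u_i'\|^2}{\sqrt2},\qquad\Pi\bar a=\bar a.$$

So the conditional law of the list given $U'$ depends only on

$$\Pi U',\qquad U'^\top\operatorname{diag}(\bar a)U',\qquad\mathcal S.\tag{15}$$

Partition the mixed indices into *groups* according to the value of $\bar a$. There are at most $3M/\beta$ groups, and each is a union of blocks. For a group $G$, consider the vectors supported on $G$ that sum to zero on every block. They form a space of dimension $k_G=|G|(1-1/s)\ge|G|/2$. Let the columns of $J_G\in\mathbb R^{n\times k_G}$ be an orthonormal basis of this space. Then $I-\Pi=\sum_GJ_GJ_G^\top$.

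Take independent Haar matrices $O_G\in O(k_G)$, independent of $U'$ and of the list, and set

$$O=\Pi+\sum_GJ_GO_GJ_G^\top.$$

This matrix is orthogonal, satisfies $\Pi O=\Pi$, and commutes with $\operatorname{diag}(\bar a)$. Thus $U'\mapsto OU'$ preserves both the Gaussian law and (15). Under $\mathbb P'$, the pairs $(U',\hat{\mathcal X})$ and $(OU',\hat{\mathcal X})$ consequently have the same law.

*Step 3: the success probability under $\mathbb P'$.* On $\Omega$, we have $\|U'\|\le2B$, and each mixed row of $\Pi U'$ has norm $s^{-1/2}+o(1)$. Suppose a unit vector $\hat u$ has $\hat u^\top u_i>s^{-1/2}+\varepsilon$ for a mixed $i$. Then $\hat u^\top((I-\Pi)U')_i\ge\varepsilon/2$. Hence $E_{\mathcal B,a}\cap\Omega$ implies

$$\|U'\|\le2B\qquad\text{and}\qquad\operatorname{tr}\big(\hat U^\top(I-\Pi)U'\big)\ge\varepsilon^2n/4\tag{16}$$

for some $n\times d$ matrix $\hat U$ whose rows are zero or normalized elements of the list. There are at most $(|\hat{\mathcal X}|+1)^n=e^{o(n^2)}$ such matrices.

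By Step 2, we may replace $U'$ by $OU'$ in (16). Condition on $U'$, with $\|U'\|\le2B$, and on the list. For fixed $\hat U$, the trace equals $\sum_G\operatorname{tr}(O_GN_G)$, where

$$N_G=J_G^\top U'\hat U^\top J_G,\qquad\|N_G\|_F^2\le4B^2|G|\le8B^2k_G.$$

By Lemma C.2, its moment generating function at $t$ is at most $\exp(36B^2Mt^2/\beta)$. Chernoff's bound and a union bound over $\hat U$ give

$$\mathbb P'(E_{\mathcal B,a}\cap\Omega)\le\exp\big(-c\beta n^2+o(n^2)\big).$$

Finally, Lemma C.1 and (14) yield

$$\mathbb P(E_{\mathcal B,a}\cap\Omega)\le\exp\Big(\frac{C\beta^2n^2}{\tau^2}-\frac{c\beta n^2}2+o(n^2)\Big).$$

The loss is quadratic in $\beta$ and the gain is linear, so a small enough $\beta$ proves the claim. ∎

**Proof of Theorem 2.** Lemma C.4 gives exact interpolation and the norm bound. Let $\Xi$ collect $U$, $V$, the $r_i$, the $\xi_i$, $\zeta$ and the randomness of the attack. Given $\Xi$, the labels still satisfy the density bound of Assumption 4. For each deterministic $\mathcal B$, the matrix $A$ and the vector $b$ in (11) are functions of $\Xi$.

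Suppose that $\Omega$, the bound $\|Y\|^2\le C_Yn$ and the conclusions of Lemma C.4 hold. If more than $\varepsilon n$ samples have $\rho_i>s^{-1/2}+\varepsilon$, then at least $\varepsilon n/2$ of them are mixed. So $Y=Aa+b$ for an admissible pair $(\mathcal B,a)$ such that $E_{\mathcal B,a}\cap\Omega$ occurs.

There are at most $(n+1)^n$ families $\mathcal B$. Apply Lemma C.3 to each, taking the event to be empty for inadmissible $a$. By Lemma C.5, the total probability is at most $e^{o(n^2)-c_*n^2}=o(1)$. ∎

## D Proofs of Proposition 3 and Corollary 4

**Proof of Proposition 3.** Let $A=\Phi\Phi^\top/p$, and let $\Sigma$ be the matrix in (4). For spread $U$, we have $\Sigma\succeq c(K+I)$. As in Lemma B.1, the sub-Gaussian norm of $W_{U,a}$ is then at most $C\sqrt{a^\top\Sigma a}$. Since $p=\omega(n)$, Bernstein's inequality on a net gives $\Sigma/2\preceq A\preceq2\Sigma$ w.h.p. In particular, $cI\preceq A\preceq CnI$ and $p\|\theta^*\|^2\le Cn$.

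Draw $\theta_0\sim\mathcal N\big(0,\frac{\varepsilon n}{2p^2}I_p\big)$, and output

$$\theta=\theta_0+\Phi^\top a/p,\qquad Aa=Y-\Phi\theta_0.$$

This is $\theta^*$ plus the projection of $\theta_0$ onto $\ker\Phi$. W.h.p. $p\|\theta_0\|^2\le\varepsilon n$, which gives the norm bound. Also $a^\top Aa=p\|\theta-\theta_0\|^2\le Cn$, so $\|a\|\le C\sqrt n$.

Now fix a deterministic $a$. On the event $a^\top Aa\le Cn$, the conditional laws of $\theta_0+\Phi^\top a/p$ and $\theta_0$ given $(X,V)$ are at squared Mahalanobis distance $O(p)=o(nd)$. A list computed from $(V,\theta_0)$ is independent of $X$. By Assumption 1, it has $\rho_i>\varepsilon$ for at least $\varepsilon n$ samples with probability at most

$$2^n\big(e^{o(n)}e^{-c\varepsilon^2d}\big)^{\varepsilon n}\le e^{-c'nd}.$$

Lemma C.1 bounds by $e^{-c''nd}$ the probability that $a^\top Aa\le Cn$ and the attack succeeds on $\theta_0+\Phi^\top a/p$. Lemma C.3 transfers this to the data-dependent $a$, at the cost of a factor $e^{o(n^2)}=e^{o(nd)}$. ∎

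**Proof of Corollary 4.** Let $\Sigma_Y=\alpha^2UU^\top+\sigma^2I$. We always have $\Sigma_Y\succeq\sigma^2I$, and $\|\Sigma_Y\|\le C$ for spread $U$. So Assumption 4 holds.

Fix $t>0$. Given a spread $U$, the variable $\mathcal E(t)/n$ has mean $\frac1n\operatorname{tr}\big(\Sigma_Y(K+tI)^{-1}\big)$ and variance $O(1/n)$. The matrix $K$ differs from $\mu_1^2UU^\top+\mu_2^2I$ by a matrix of rank at most one plus a matrix of Frobenius norm at most $\mu_2^2n\delta_d^2=o(\sqrt n)$. By the resolvent identity, these change the normalized trace by $o(1)$.

The Marchenko–Pastur theorem states that the empirical spectral law of $U'U'^\top$ converges to $\mathrm{MP}_\gamma$. The same holds for $UU^\top$, since $\max_i|r_i-1|\to0$ in probability. Thus $\mathcal E(t)/n\to e(t)$ in probability. Part (b) now follows from (1) and Theorem 2, applied with a small enough $\varepsilon$.

For part (a), apply Theorem 1, replacing $\rho_i$ by zero whenever the sublist has accuracy below $1/C$. Let $J$ be the set of indices whose resulting $\rho_i$ exceeds $\rho$, and let $a=(K+\lambda(\rho)I)^{-1}Y$. By (1) and (3), every interpolator with $\|\theta\|^2\le R\|\theta^*\|^2$ satisfies

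$$\lambda(1)\sum_{i\in J}a_i^2\ge\big(e(\lambda(\rho))-(1+\varepsilon)R\,e(\lambda(1))\big)n-\varepsilon\|a\|^2-o(n).$$

Since $\|a\|^2\le C_Yn/\lambda(\rho)^2$ and $R<R(\rho)$, the right side is at least $cn$ for small $\varepsilon$.

Given $U$, the vector $a$ is centered Gaussian with covariance of bounded norm. Its $\ell_4$ norm has mean $O(n^{1/4})$ and is an $O(1)$-Lipschitz function of a standard Gaussian vector. Hence $\sum_ia_i^4\le Cn$ w.h.p. By Cauchy–Schwarz, $cn\le\sqrt{|J|}\sqrt{Cn}$, so $|J|\ge c'n$. On every sample in $J$, the full list has accuracy above $\rho$ and the sublist has accuracy at least $1/C$. ∎
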